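\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Claim}[Thm]{Claim}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\begin{document}

\title{Heterogeneous buyers and limited stocks in the Weisbuch-Kirman-Herreiner model: convergence for two sellers, universal dynamics for three or more}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Weisbuch-Kirman-Herreiner model of fish markets, buyers interact because a popular seller may run out of stock. Ellouze and Fernandez proved that almost every trajectory converges when this effect is absent and buyers are homogeneous, and they asked about heterogeneous populations and feedback. We address both questions when the probability of being served is a non-increasing Lipschitz function of the seller's current demand. With two sellers, every trajectory converges to a stationary point, for every finite population. With three sellers or more, the dynamics is universal in the following sense. Take a stationary state of a homogeneous market at which all service probabilities are smooth with negative slope, and which is linearly stable when they are frozen. By changing an arbitrarily small fraction of the population, one can create an attracting invariant manifold whose return map approximates any prescribed diffeomorphism of any closed manifold. In particular, robust cycles and chaotic attractors of any dimension occur arbitrarily close to the rationed market of identical buyers and identical sellers at its critical point. The attractors are local and of small amplitude, and the number of buyer types depends on the prescribed dynamics.
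\end{abstract}

\section{Introduction and definitions}
The model of Weisbuch, Kirman and Herreiner \cite{WKH00} explains the loyalty observed in the Marseille fish market by a simple rule: each buyer tends to return to the sellers with whom past profits were made. In its mean-field equation, the expected profit of a visit contains the probability that the seller still has goods to sell. This factor is what couples the buyers. The analytical results of \cite{WKH00} set it to one, and richer markets are studied there by simulation.

The mathematical study of the model for an arbitrary number of sellers was undertaken by Ellouze and Fernandez \cite{EF25}. For homogeneous buyers who are always served, they prove that almost every trajectory converges to a stationary point. They single out two directions as open: heterogeneous populations, and the impact of feedback on convergence. (In a different, discrete-time model, they had found that negative feedback promotes oscillations \cite{EF23}.) The underlying question is whether a market of interacting buyers who learn in this way settles down.

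The present paper answers this question for the feedback that comes from limited stocks. Heterogeneity alone never prevents convergence. Neither does (piecewise analytic) feedback alone. When both are present, the answer depends on the number of sellers. With two sellers, all trajectories converge. With three or more rationed sellers, an arbitrarily small minority of buyers can generate, up to an arbitrarily small error, any smooth invertible dynamics as a return map on a small attracting manifold.

The organisation is the following. The results are stated and compared with earlier work in Section \ref{S-RES}. Section \ref{S-DYN} proves convergence and shows that a certain quadratic system is universal. Section \ref{S-STAT} finds this system on a centre manifold of the market. Some open problems are listed at the end.

\paragraph{Definition of the dynamics.}
Let $N\geq 2$ be the number of sellers and let $[N]=\{1,\cdots,N\}$. A buyer with preferences $\J\in\R^N$ visits seller $i$ with probability
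\[
p_i(\J)=\frac{e^{J_i}}{\sum_{j=1}^Ne^{J_j}}.
\]
The equation studied in \cite{EF25}, with friction $\gamma>0$ and attractiveness $a_i>0$, is
\begin{equation}
\dot J_i=-\gamma J_i+a_i\,p_i(\J),\quad \forall i\in[N].
\label{FREE}
\end{equation}
Consider now a finite set of buyers. Buyer $b$ has preferences $\J_b\in\R^N$, a friction $\gamma_b>0$, attractiveness $a_{b,i}>0$ and a weight $m_b>0$, with $\sum_bm_b=1$. The market evolves according to
\begin{equation}
\dot J_{b,i}=-\gamma_bJ_{b,i}+a_{b,i}\,f_i(x_i)\,p_i(\J_b),\quad\text{where}\quad x_i=\sum_bm_b\,p_i(\J_b).
\label{MARKET}
\end{equation}
Here $x_i$ is the {\bf demand} addressed to seller $i$, and $f_i(x_i)$ is the {\bf service probability}. Throughout, the maps $f_i:[0,1]\to(0,1]$ are Lipschitz and non-increasing.

\paragraph{Considerations about the parameters.}
The factor $f_i$ comes from \cite{WKH00}; that it is a function of the current demand is our modelling assumption. The basic example is proportional rationing of a stock $Q_i>0$,
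\[
f_i(x)=\min\{1,Q_i/x\}.
\]
One can also read $f_i$ as the loss of profit caused by a price that rises with demand.

A buyer may stand for a group of individuals who share the same parameters and preferences. As in \cite{EF25}, the population is called {\bf homogeneous} when there is only one group. To {\bf split} a buyer means to replace it by finitely many buyers with the same friction and attractiveness, whose weights add up to the original one. The configurations in which the copies have equal preferences form an invariant subspace, which carries the original dynamics.

\section{Convergence versus universality}\label{S-RES}
We begin with the markets that always settle down. Call $f_i$ piecewise analytic if $[0,1]$ is a finite union of closed intervals, on each of which $f_i$ agrees with a function analytic in a neighbourhood of that interval. Proportional rationing has this property.
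\begin{Thm}
Every trajectory of \eqref{MARKET} is defined and bounded for $t\geq 0$. It converges to a stationary point in each of the following cases.
\begin{itemize}
\item[(i)] $N=2$.
\item[(ii)] The population is homogeneous and the $f_i$ are piecewise analytic.
\item[(iii)] The $f_i$ are constant.
\end{itemize}
\label{CONV}
\end{Thm}
The proof is given in Section \ref{S-CONV}. Statement {\em (i)} is a relative of Grossberg's consensus theorem for scalar units that compete through one mean field \cite{G78}. Our proof is direct and needs neither strict monotonicity of the $f_i$ nor any condition on the shape of the nullclines. Statements {\em (ii)} and {\em (iii)} rest on the known gradient structure of discounted learning in potential games \cite{CGM15}. They show in passing that `almost every' can be replaced by `every' in the main theorem of \cite{EF25}.

The main result requires two definitions. Fix an integer $r\geq 1$. Let $\mathcal S$ be a closed (compact, boundaryless) $C^r$ submanifold that is invariant under a flow, or under the iterates of a diffeomorphism, $\varphi^t$. It is {\bf $r$-normally attracting} if there are exponents $\alpha>r\alpha'\geq 0$ such that, uniformly on $\mathcal S$ and for $t\geq 0$,
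\[
\|D\varphi^t\text{ on the normal (quotient) bundle}\|=O(e^{-\alpha t})\quad\text{and}\quad \|D\varphi^{-t}|_{T\mathcal S}\|=O(e^{\alpha' t}).
\]
The first estimate alone implies that $\mathcal S$ is asymptotically stable.

Let $\mathcal M$ be a closed smooth manifold and let $\mathcal U$ be a non-empty open set of $C^r$ diffeomorphisms of $\mathcal M$, for instance a small neighbourhood of a given one. A vector field {\bf realizes} $\mathcal U$ on $\mathcal S$ if $\mathcal S$ is $r$-normally attracting, and the flow on $\mathcal S$ has a global cross-section whose first return map is $C^r$-conjugate to an element of $\mathcal U$.

\begin{Thm}
Let $N\geq 3$. Consider a homogeneous population with friction $\gamma$ and attractiveness $\mathbf a$, and a stationary point $\bar\J$ of \eqref{MARKET} with demand $\bar x=p(\bar\J)$. Assume that
\begin{itemize}
\item[(H1)] every $f_i$ is $C^\infty$ near $\bar x_i$, and $f_i'(\bar x_i)<0$;
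\item[(H2)] $\bar\J$ is linearly stable for the equation \eqref{FREE} with constant attractiveness $a_if_i(\bar x_i)$.
\end{itemize}
For every $\mathcal M$, $r$ and $\mathcal U$, there is an integer $M$ with the following property. For every $\eta>0$ and every sufficiently small $\epsilon>0$, there exist attractiveness
\[
a_{b,i}\quad\text{with}\quad |a_{b,i}f_i(\bar x_i)-N\gamma|<\eta,\quad\forall b\in[M],\ i\in[N],
\]
such that the statements below hold for the market composed of a buyer $0$ with attractiveness $\mathbf a$ and weight $1-\epsilon$, and of the buyers $b\in[M]$ with weights $\epsilon/M$, all with friction $\gamma$.
\begin{itemize}
\item[(i)] Equation \eqref{MARKET} realizes $\mathcal U$ on a manifold $\mathcal S$ on which $|\J_0-\bar\J|<\eta$. The same holds for all nearby values of the weights, frictions and attractiveness.
\item[(ii)] Along every trajectory attracted by $\mathcal S$, the demand $x(t)$ fails to converge.
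\item[(iii)] The manifold $\mathcal S$ remains asymptotically stable after any splitting of the buyers.
\end{itemize}
\label{UNIV}
\end{Thm}
For proportional rationing, (H1) says that $\bar x_i>Q_i$ for all $i$. Every linearly stable stationary point of \eqref{FREE} at which (H1) holds gives an example, after dividing the attractiveness by $f_i(\bar x_i)$. So the majority may be loyal or may shop around, and it need not be close to any bifurcation. By {\em (iii)}, the phenomenon does not rely on buyers with market power, nor on the exact synchrony of the groups.

The minority does not even have to differ noticeably from the majority.
\begin{Pro}
Let $N\geq 3$ and $\gamma>0$. Assume that all $f_i$ equal a map $f$ that is $C^\infty$ near $\frac1N$, with $f'(\frac1N)<0$. Let $a_\ast=N\gamma/f(\frac1N)$. For every $\eta>0$, every $\mathcal U$ is realized by a market with common friction $\gamma$ and
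\[
|a_{b,i}-a_\ast|<\eta\quad\text{for all buyers $b$ and all sellers $i$.}
\]
In particular, these markets include open sets of parameters with a stable limit cycle and, for each $k\geq1$, open sets of parameters with a transitive hyperbolic attractor that has positive entropy and $k$ unstable directions.
\label{NEAR}
\end{Pro}
The value $a_\ast$ is the critical one at which uniform preferences lose stability for frozen service probabilities. By Theorem \ref{CONV}, replacing these almost identical buyers by a representative one would predict, under proportional rationing, that all trajectories converge.

\paragraph{Relation to earlier work.}
The threshold between two and three sellers echoes Milchtaich's result \cite{M96} that improvement paths in player-specific congestion games are finite with two resources, and can cycle with three. In continuous time, however, the logit dynamics of heterogeneous users on any number of parallel resources is globally stable \cite{CC19}. The chaos found for congestion games in \cite{CFMP20} comes from large discrete steps. The specific feature of \eqref{MARKET} is that a seller is reinforced only when visited.

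Arbitrary dynamics was found by Smale \cite{S76} in general competitive systems, and by Andrade, Frongillo and Piliouras \cite{AFP21}, over finite times, in replicator equations with a large and freely chosen payoff matrix. Here the nonlinearities are imposed and, for $N=3$, the buyers communicate through two numbers only. In economic terms, Proposition \ref{NEAR} is a dynamical analogue of the theorem of Kirman and Koch \cite{KK86} that very similar consumers can generate an arbitrary excess demand.

The proof borrows the strategy of realizing dynamics on a centre manifold, used for rank-one couplings by Fiedler and Pol\'a\v cik \cite{FP90} and for networks in \cite{NPQT23}. It also uses decompositions into polynomial shears, as in Turaev \cite{T15}, and the device of Ruelle and Takens \cite{RT71} of performing the factors of a composition in disjoint regions.

\section{Analysis of the dynamics}\label{S-DYN}
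\subsection{Proof of Theorem \ref{CONV}}\label{S-CONV}
The vector field in \eqref{MARKET} is locally Lipschitz and its second term lies in $(0,a_{b,i}]$. Hence solutions are unique, global and bounded for $t\geq0$. If all the $p(\J_b(t))$ converge, then so does this second term. The trajectory then converges, and its limit is stationary. It is therefore enough to study the probabilities.

\paragraph{Proof of statement {\em (i)}.}
Let $s_b=p_1(\J_b)$ and $x=\sum_bm_bs_b$. The vector $\mathbf s=(s_b)$ stays in a compact subset of the open unit cube and solves the autonomous equation $\dot s_b=s_b(1-s_b)G_b(s_b,x)$, where
\[
G_b(s,k)=-\gamma_b\log\frac{s}{1-s}+a_{b,1}f_1(k)\,s-a_{b,2}f_2(1-k)\,(1-s).
\]
Each $G_b$ is non-increasing in $k$. More precisely, let $\mathbf f(k)=(f_1(k),f_2(1-k))$. Then
\begin{equation}
k<k'\ \text{and}\ \mathbf f(k)\neq\mathbf f(k')\quad\Longrightarrow\quad G_b(s,k)>G_b(s,k'),\quad\forall b,\ \forall s\in(0,1).
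\label{STRICT}
\end{equation}
By analogy with Kruzhkov's entropies \cite{K70}, we introduce one continuous function for each level $k\in(0,1)$ of the demand,
\[
E_k(\mathbf s)=|x-k|-\sum_bm_b\int_{1/2}^{s_b}\mathrm{sgn}\,G_b(s,k)\,ds.
\]
\begin{Claim}
Every $E_k$ is non-increasing along trajectories. If $\mathbf s(t_0)$ is not stationary, there are levels $k$ arbitrarily close to $x(t_0)$ for which $E_k(\mathbf s(t))$ is strictly decreasing near $t_0$.
\label{ENT}
\end{Claim}
\begin{proof}
By a change of variables, the increments of $E_k(\mathbf s(t))$ are the time integrals of
\[
\sum_bm_b\,\dot s_b\,\big(\mathrm{sgn}(x-k)-\mathrm{sgn}\,G_b(s_b,k)\big).
\]
Assume that $\dot s_b>0$. If $k\leq x$, then $G_b(s_b,k)\geq G_b(s_b,x)>0$. If $k>x$, then $\mathrm{sgn}(x-k)=-1$. In both cases the bracket is non-positive. The case $\dot s_b<0$ is symmetric, so every term of the sum is non-positive.

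If $\dot s_b(t_0)>0$ and $k$ is slightly larger than $x(t_0)$, the bracket equals $-2$ for $t$ near $t_0$. If $\dot s_b(t_0)<0$ and $k$ is slightly smaller than $x(t_0)$, it equals $2$.
\end{proof}
Fix a trajectory. Every $E_k$ is constant on its $\omega$-limit set, which is invariant. By the Claim, this set consists of stationary points. Let $\mathbf s^\ast$ be one of them, with demand $x^\ast$, and consider the closed interval $I=\{k\in[0,1]:\mathbf f(k)=\mathbf f(x^\ast)\}$.

Let $\epsilon>0$. By \eqref{STRICT} and monotonicity in $k$, there is an open box $U$ around $\mathbf s^\ast$ on which
\[
\mathrm{sgn}\,G_b(s_b,k)=\mathrm{sgn}(x-k)=\mathrm{sgn}(x^\ast-k)
\]
for all $b$ and all $k$ such that $\mathrm{dist}(k,I)\geq\epsilon$. For all these $k$, the function $E_k$ is constant on $U$. The trajectory visits $U$ at some time $t_1$, and again at arbitrarily large times. Being monotone, all these $E_k(\mathbf s(t))$ are constant for $t\geq t_1$. By the Claim, either the trajectory is stationary, or $\mathrm{dist}(x(t),I)\leq\epsilon$ for all $t>t_1$.

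Since $\epsilon$ is arbitrary, every $\omega$-limit point has its demand in $I$. Its coordinates therefore solve $G_b(s_b,x^\ast)=0$. The function $G_b(\cdot,x^\ast)$ is analytic on $(0,1)$ and diverges at both ends, so it has finitely many zeros. The $\omega$-limit set is finite and connected, hence it is a point.

\paragraph{Proof of statements {\em (ii)} and {\em (iii)}.}
The derivative of $\J\mapsto p(\J)$ is $C=\diag(p)-pp^T$. This matrix is positive semi-definite and its kernel is spanned by $\one=(1,\cdots,1)$. Moreover, $J_i-\log p_i$ does not depend on $i$. For a homogeneous population, we thus have
\[
\dot p=C\,\nabla W(p),\quad\text{where}\quad W(p)=\sum_{i=1}^N\int_0^{p_i}\big(a_i\,s\,f_i(s)-\gamma\log s\big)\,ds.
\]
The trajectory stays in a compact subset of the open simplex. Therefore $\frac{d}{dt}W\geq c\,|\nabla_TW|\,|\dot p|$ for some $c>0$, where $\nabla_T$ is the gradient along the simplex.

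On the open simplex, $W$ is $C^1$ and subanalytic. Near an $\omega$-limit point $p^\ast$, it therefore satisfies a \L ojasiewicz inequality $|W-W(p^\ast)|^\theta\leq c'|\nabla_TW|$ with $\theta\in(0,1)$ \cite{K98}. A non-stationary trajectory has $W<W(p^\ast)$, and while it is near $p^\ast$ we get
\[
|\dot p|\leq -c''\frac{d}{dt}\big(W(p^\ast)-W\big)^{1-\theta}.
\]
Once close enough to $p^\ast$, the trajectory cannot leave this neighbourhood and has finite length. This proves {\em (ii)}. When the $f_i$ are constant, the buyers are uncoupled and {\em (ii)} applies to each of them. This proves {\em (iii)}.

\subsection{Persistence of realizations}
We recall the facts on invariant manifolds that will be used. A matrix is called stable if all its eigenvalues have negative real part.
\begin{itemize}
\item[(P1)] An $r$-normally attracting manifold of a flow or a diffeomorphism persists under perturbations that are $C^r$-small in its neighbourhood. The new manifold is $C^r$-close to the old one and has almost the same exponents \cite{F71,HPS77}. Consequently, to realize $\mathcal U$ is a $C^r$-open property. Indeed, the cross-section extends to a hypersurface of the ambient space, and this cuts the new manifold along a cross-section with a $C^r$-close return map.
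\item[(P2)] Assume that the restriction of a vector field to a locally invariant manifold $E$ realizes $\mathcal U$ on $\mathcal S$, with exponents $\alpha,\alpha'$. If the normal bundle of $E$ is contracted along $\mathcal S$ at an exponential rate larger than $r\alpha'$, then the full vector field realizes $\mathcal U$ on $\mathcal S$. This holds because the linearized flow is block triangular.
\end{itemize}
Two classical theorems provide such manifolds $E$, with any prescribed finite smoothness.
\begin{itemize}
\item {\sl Slow manifolds} \cite{F79}. Consider a smooth system $\dot Z=X(Z,\xi)$, $\epsilon\dot\xi=Y(Z,\xi)$, and a graph $\xi=\xi_0(Z)$ over a compact ball, on which $Y=0$ and $\partial_\xi Y$ is stable. For small $\epsilon>0$, there is a locally invariant graph, which tends to $\xi_0$ in $C^r$ and whose normal bundle is contracted at a rate of order $1/\epsilon$.
\item {\sl Centre manifolds} \cite{V89}. Consider a stationary point of a smooth vector field whose non-zero eigenvalues have negative real part. There is a locally invariant manifold tangent to the generalized kernel. It contains all nearby stationary points, and its normal bundle is contracted at a fixed positive rate near the point.
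\end{itemize}

\subsection{A universal quadratic system}
From now on, $\mathcal M$, $r$ and $\mathcal U$ are fixed. Products of vectors in $\R^M$ are taken coordinatewise, and we write
\[
\langle y\rangle=\frac1M\sum_{b=1}^My_b,\qquad \Pi y=y-\langle y\rangle\one,\qquad H_M=\{y\in\R^M:\langle y\rangle=0\}.
\]
\begin{Pro}
There exist $M$ and $\mu,\tau,\sigma\in\R^M$ such that the system
\begin{equation}
\dot y=\Pi\big(-\mu y-y^2+\langle\sigma y\rangle\,\tau\big),\quad y\in H_M,
\label{NF}
\end{equation}
realizes $\mathcal U$ on a manifold on which $\mu_b+2y_b>0$ for all $b\in[M]$.
\label{QUAD}
\end{Pro}
We first realize $\mathcal U$ with a single nonlinear function of a single coordinate. The vectors of the canonical basis are denoted by $e_j$, and $\mathrm{adj}$ stands for the adjugate matrix.
\begin{Lem}
There exist $n\geq3$, a real matrix $\mathsf A$ of size $n+1$, a vector $B\in\R^{n+1}$ and $\phi\in C^\infty(\R)$ with $\phi(0)=0$, such that
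\begin{equation}
\dot Z=\mathsf AZ+\phi(Z_2)B
\label{LURE}
\end{equation}
realizes $\mathcal U$. Moreover, letting $P_{B'}(s)=e_2^T\mathrm{adj}(s-\mathsf A)B'$,
\begin{itemize}
\item[(a)] the map $B'\mapsto P_{B'}$ is a bijection from $\R^{n+1}$ onto the polynomials of degree at most $n$;
\item[(b)] $P_B$ has degree $n-1$, and its roots are real, simple and negative.
\end{itemize}
\label{ONE}
\end{Lem}
\begin{proof}
{\sl Step 1. A product of shears.} Choose a smooth $g\in\mathcal U$, embed $\mathcal M$ in some $\R^d$ with $d\geq1$, and let $n=2d+1$. Let $\mathrm{pr}$ be a smooth retraction of a neighbourhood of $\mathcal M$ onto $\mathcal M$. Let $G,\tilde G:\R^d\to\R^d$ be smooth maps that agree near $\mathcal M$ with $g\circ\mathrm{pr}$ and $g^{-1}\circ\mathrm{pr}$. For $\lambda\in(0,1)$, define a diffeomorphism of $\R^n=\R^d\times\R^d\times\R$ by
\[
\Psi(x,y,s)=\big(x',\ \tilde G(\lambda x')-x,\ s\big),\quad\text{where}\quad x'=y+G(x)/\lambda.
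\]
For $x\in\mathcal M$, we have $\lambda\Psi(x,0,0)=(g(x),0,0)$. At such a point, the derivative of $\lambda\Psi$ is within $O(\lambda)$ of the derivative of $(x,y,s)\mapsto(G(x),0,0)$, whose range is tangent to $\mathcal M\times\{0\}$. Hence this manifold is $r$-normally attracting when $\lambda$ is small. Fix such a $\lambda$.

By (P1), we may replace $G$ and $\tilde G$ by polynomial maps. Then $\lambda\Psi$ has an $r$-normally attracting manifold $\mathcal M_0$, on which it is conjugate to an element of $\mathcal U$. Moreover, $\Psi$ belongs to the group $\mathcal G$ generated by $SL_n(\R)$ and by the maps that add to one coordinate a polynomial in the other ones.

\medskip\noindent
{\sl Step 2. The linear part.} Let $T(z_1,\cdots,z_n)=(z_2,\cdots,z_n,z_1)$. Its eigenvalues are simple and, since $n$ is odd, none of them is a negative real. Let $S$ be a real matrix close to $T$ that has the eigenvalue $1$. Define $v,w$ by $Sv=v$, $S^Tw=w$ and $v_2=w\cdot v=1$. Using the principal logarithm, set
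\[
\mathsf A(S)(z,\omega)=\Big(\tfrac1{2\pi}(\log S)z-\omega v,\ w\cdot z\Big),\quad(z,\omega)\in\R^n\times\R.
\]
This matrix depends continuously on $S$. Its flow has the periodic solution
\[
Z^0(t)=(v\cos t,\ \sin t),\quad\text{with}\quad Z^0_2(t)=\cos t.
\]
We also have $e^{\pi\mathsf A(S)}(z,\omega)=(Fz,-\omega)$, where $Fv=-v$ and $F=e^{\frac12\log S}$ on $w^\perp$. In particular, $F^2=S$.

The matrix $\mathsf A(T)$ has the simple eigenvalues $\pm\mathrm i$ and $\mathrm ik/n$ for $0<|k|<n/2$. All its eigenvectors have a non-zero second coordinate. If $P_{B'}=0$, then $e_2^Te^{t\mathsf A(T)}B'$ vanishes identically, and so $B'=0$. Thus (a) holds for $\mathsf A(T)$. The coefficient of $s^n$ in $P_B$ is $B_2$. Hence (b) holds for $\mathsf A(T)$ on a non-empty open subset of the hyperplane $\{B_2=0\}$.

We choose $B=(\beta,\beta')\in\R^n\times\R$ in this subset so that, in addition,
\begin{equation}
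\one\cdot\beta\neq0\quad\text{and the matrices}\quad T^{-k}\beta e_2^TT^k,\ 0\leq k<n,\quad\text{generate the Lie algebra}\ \mathfrak{sl}_n(\R).
\label{GEN}
\end{equation}
This is possible. Indeed, for $\beta=e_1$ the matrices are the $e_je_{j+1}^T$ (indices modulo $n$), and \eqref{GEN} holds. Some fixed family of iterated brackets is then a basis of $\mathfrak{sl}_n(\R)$ for all $\beta$ outside a proper algebraic subset of $\{\beta_2=0\}$.

For a polynomial $q$, let $\Sigma_q(z)=z+q(z_2)\beta$, whose inverse is $\Sigma_{-q}$. The group generated by the maps $T^{-k}\Sigma_qT^k$ contains $\mathcal G$. To see this, note that linear $q$ give one-parameter subgroups, which generate the connected group $SL_n(\R)$ by \eqref{GEN}. By conjugation, since $n\geq3$, we obtain every map $z\mapsto z+q(l\cdot z)e_j$ with $l_j=0$. Finally, every polynomial in the coordinates other than $z_j$ is a sum of functions of the form $q(l\cdot z)$ with $l_j=0$.

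Write $\Psi$ as a word in these generators and insert factors with $q=0$. For every sufficiently large multiple $L$ of $n$, we obtain
\[
\Psi=(T\Sigma_{q_{L-1}})\circ\cdots\circ(T\Sigma_{q_0}).
\]

\medskip\noindent
{\sl Step 3. A single map.} Let $\kappa=\lambda^{1/L}$ and $H_\psi(z)=\kappa T(z+\psi(z_2)\beta)$. With $\psi_k(s)=\kappa^kq_k(s/\kappa^k)$, we have $H_{\psi_k}(\kappa^kz)=\kappa^{k+1}T\Sigma_{q_k}(z)$, and therefore
\[
H_{\psi_{L-1}}\circ\cdots\circ H_{\psi_0}=\lambda\Psi.
\]
Let $\varpi=e^{2\pi\mathrm i/L}$ and $V=(\varpi/\kappa-T)^{-1}T\beta$. The function $s\mapsto e_2^T(s-T)^{-1}T\beta$ has a pole at $1$, with residue $\one\cdot\beta/n\neq0$. Hence $V_2\neq0$ when $L$ is large. For every $c\in\mathbb C$, the $L$-periodic sequences $z^k=\mathrm{Re}(c\varpi^kV)$ and $u_k=\mathrm{Re}(c\varpi^k)$ satisfy $z^{k+1}=\kappa T(z^k+u_k\beta)$.

Take a ball $\{|z|<R\}$ that contains $\mathcal M_0$ and its images under the partial compositions of the $H_{\psi_k}$. If $c$ has a generic argument and a large modulus, the numbers $z_2^0,\cdots,z_2^{L-1}$ are more than $3R$ apart. There is then a smooth $\psi$ such that $\psi(z^k_2+s)=u_k+\psi_k(s)$ for $|s|\leq R$ and $0\leq k<L$. It satisfies
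\[
H_\psi(z^k+z)=z^{k+1}+H_{\psi_k}(z),\quad |z|\leq R.
\]
Thus, near $z^0+\mathcal M_0$, the iterate $H_\psi^L$ is conjugate to $\lambda\Psi$ by a translation, and the $L$ successive images of this manifold are disjoint.

Next, we have
\[
\det\big(I-\kappa T(I+\nu\beta e_2^T)\big)=1-\kappa^n-\nu\kappa\,e_2^T\mathrm{adj}(I-\kappa T)T\beta.
\]
Since $\mathrm{adj}(I-T)=\one\one^T$ and $\one\cdot\beta\neq0$, this vanishes for a value $\nu$ that tends to $0$ as $\kappa\to1$. Let $S=\kappa T(I+\nu\beta e_2^T)$ and $\mathsf A=\mathsf A(S)$. We fix $L$ so large that $\mathsf A$ is defined and still satisfies (a) and (b). With $\tilde\psi(s)=\psi(s)-\nu s$, we have
\[
H_\psi(z)=S\big(z+\tilde\psi(z_2)\beta\big).
\]
After modifying $\psi$ outside a large interval, we may assume that $\tilde\psi$ has compact support.

\medskip\noindent
{\sl Step 4. From the map to the flow.} The nonlinearity will act only when $Z_2$ is close to the maximum of $\cos t$. Define
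\[
\chi(y)=\frac1{2\pi}\int_\R\tilde\psi'(y-s^2/2)\,ds.
\]
This function is smooth and vanishes near $-\infty$. Using polar coordinates, we find
\begin{equation}
\int_\R\chi(y-s^2/2)\,ds=\int_0^\infty\tilde\psi'(y-u)\,du=\tilde\psi(y).
\label{ABEL}
\end{equation}
For small $\rho>0$, let $\phi(s)=\rho\,\chi\big((s-1)/\rho^2\big)$, so that $\phi(0)=0$. With $Z=Z^0(t)+\rho^2Y$, equation \eqref{LURE} becomes
\[
\dot Y=\mathsf AY+\frac1\rho\,\chi\Big(Y_2-\frac{1-\cos t}{\rho^2}\Big)B.
\]
As long as $Y$ stays in a given bounded set, the last term vanishes for $\rho s_0\leq|t|\leq\pi$, where $s_0$ does not depend on $\rho$. For $t=\rho s$ with $|s|\leq s_0$, the equation converges with all derivatives, as $\rho\to0$, to
\[
\frac{dY}{ds}=\chi(Y_2-s^2/2)B.
\]
In this limit $Y_2$ is constant, because $B_2=0$. So $Y$ is bounded independently of $s_0$ and, by \eqref{ABEL}, its total increment is $\tilde\psi(Y_2)B$. It follows that the solution with $Y(-\pi)=(F^{-1}z,0)$ satisfies
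\[
Y(\pi)\longrightarrow\big(F(z+\tilde\psi(z_2)\beta),\,-\tilde\psi(z_2)\beta'\big)=\big(F^{-1}H_\psi(z),\,-\tilde\psi(z_2)\beta'\big),
\]
in $C^r$ on compact sets of $z$.

Parametrize the section $\{\omega=0\}$ near $Z^0(\pm\pi)=(-v,0)$ by $z\mapsto(-v+\rho^2F^{-1}z,0)$. At $Z(\pi)$, the vector field is linear and equals $(0,-1)+O(\rho^2)$. Reaching the section thus takes a time $O(\rho^2)$ and changes the first $n$ coordinates by $O(\rho^4)$, with the same bounds for the derivatives in $z$. Hence the return map to this local section converges to $H_\psi$ in $C^r$ on compact sets.

By (P1), for small $\rho$, its $L$-th iterate has an $r$-normally attracting manifold near $z^0+\mathcal M_0$, with exponents independent of $\rho$, on which it is conjugate to an element of $\mathcal U$. The $L$ successive images of this manifold are disjoint, so that this iterate is its first return map. The return times tend uniformly to $2\pi L$. The union of the orbits through this manifold is therefore $r$-normally attracting for the flow, and \eqref{LURE} realizes $\mathcal U$.
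\end{proof}

\begin{proof}[Proof of Proposition \ref{QUAD}]
We modify \eqref{LURE} four times. Each parameter is fixed before the next one is chosen.

\medskip\noindent
{\sl Fast quadratic units.} The function $R(s)=\frac12(\sqrt{1+4s}-1)$ solves $R+R^2=s$, and all its Taylor coefficients of order at least $1$ at $0$ are non-zero. Taking finite differences in $\theta$ at $\theta=0$, we see that every monomial $s^k$ with $k\geq1$ is a $C^r$ limit, on any compact interval, of linear combinations of functions $R(\theta s)$ with $\theta$ small. Since $\phi(0)=0$, property (P1) allows us to assume that $\phi(Z_2)=\sum_j\alpha_jR(\theta_jZ_2)$, with $|\theta_jZ_2|<\frac18$, on a ball that contains the invariant manifold. Consider
\[
\dot Z=\mathsf AZ+uB,\qquad\epsilon_1\dot\xi_j=-\xi_j-\xi_j^2+\theta_jZ_2,\qquad u=\sum_j\alpha_j\xi_j.
\]
On the graph $\xi_j=R(\theta_jZ_2)$, we have $1+2\xi_j>0$. By the slow manifold theorem, (P1) and (P2), this system realizes $\mathcal U$ for small $\epsilon_1>0$, on a manifold on which $1+2\xi_j>0$.

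\medskip\noindent
{\sl A common input.} By (a) and (b), for $\epsilon_2>0$ we can write
\[
(1+\epsilon_2s)(1+2\epsilon_2s)P_B(s)=c\det(s-\mathsf A)+P_{B'}(s),
\]
where $c\neq0$ and $(c,B')\to(0,B)$ as $\epsilon_2\to0$. Replace $B$ by $B'$ and, in the equations for the $\xi_j$, replace $Z_2$ by $\zeta=Z_2+cu$. For small $\epsilon_2$, the set $\mathcal U$ is still realized, by (P1). The first equation now reads
\[
\dot Z=\big(\mathsf A-c^{-1}B'e_2^T\big)Z+c^{-1}\zeta B'.
\]
The characteristic polynomial of this matrix is $\det(s-\mathsf A)+c^{-1}P_{B'}(s)$, whose roots are real, simple and negative. In a basis of eigenvectors, the equation becomes $\dot Y_j=-\mu_jY_j+t_j\zeta$ with $\mu_j>0$.

\medskip\noindent
{\sl Slow quadratic units.} Add the term $-\epsilon_3Y_j^2$ to each of these equations, with $\epsilon_3>0$ small, and apply (P1) again. Call $y_1,\cdots,y_{M_0}$ the variables $\epsilon_3Y_j$ and $\xi_j/\epsilon_1$. Since $\zeta$ is a linear form in these variables, we have obtained a system
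\begin{equation}
\dot y_b=-\mu_by_b-y_b^2+\tau_b\sum_{b'=1}^{M_0}k_{b'}y_{b'},\quad b\in[M_0],
\label{RIC}
\end{equation}
that realizes $\mathcal U$ on a manifold on which $\mu_b+2y_b>0$.

\medskip\noindent
{\sl Absorbing the mean.} Let $M>M_0$. Set $\sigma_b=Mk_b$ for $b\leq M_0$, and set $\sigma_b=\tau_b=0$ and $\mu_b=\sqrt M$ for $b>M_0$. The subspace $E\subset H_M$ on which the last $M-M_0$ coordinates have a common value $\bar y$ is invariant under \eqref{NF}. It is parametrized by $y_1,\cdots,y_{M_0}$, and $\bar y=O(1/M)$ on compact sets. The mean that $\Pi$ subtracts is thus $O(M^{-1/2})$ in $C^r$, and the restriction of \eqref{NF} to $E$ converges to \eqref{RIC} as $M\to\infty$. The linearized differences between the last coordinates contract at the rate $\sqrt M+2\bar y$. For $M$ large, (P1) and (P2) conclude the proof.
\end{proof}

\section{Analysis of the degenerate stationary points}\label{S-STAT}
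This section proves Theorem \ref{UNIV} and Proposition \ref{NEAR}. The minority will be placed near a fold of the equation \eqref{FREE}, where each of its members has one slow direction. Rationing stabilises the mean of the slow variables. The deviations from the mean will obey \eqref{NF}, with coefficients that can be chosen freely through small differences between the buyers.

By rescaling time and the attractiveness, we assume that $\gamma=1$. The integer $M$ and the vectors $\mu,\tau,\sigma$ are those of Proposition \ref{QUAD}. The auxiliary symbols of the previous proofs are no longer in use.

\paragraph{Linearization.}
Given $\J$ with positive coordinates and $p=p(\J)$, let
\[
C=\diag(p)-pp^T,\qquad D=\diag(J_i),\qquad\Lambda=\diag(J_i/p_i),\qquad A=-I+\Lambda C.
\]
The matrix $A$ is the Jacobian of \eqref{FREE} at $\J$, for the attractiveness that make $\J$ stationary. At a stationary point of \eqref{MARKET}, we have $a_{b,i}f_i(x_i)p_i(\J_b)=J_{b,i}$. The linearized system is therefore
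\begin{equation}
\dot\zeta_b=A_b\zeta_b-D_bu,\quad\text{where}\quad u=K\sum_bm_bC_b\zeta_b\quad\text{and}\quad K=\diag\Big(-\frac{f_i'(x_i)}{f_i(x_i)}\Big).
\label{LIN}
\end{equation}
Bars will denote values at $\bar\J$ and $\bar x$. By (H1), $\bar K$ is positive definite, and (H2) means that $\bar C^{1/2}\bar\Lambda\bar C^{1/2}<I$. This has two consequences.
\begin{itemize}
\item The matrix $\bar A-\bar D\bar K\bar C$ is stable, because it has the same spectrum as the negative definite matrix $-I+\bar C^{1/2}(\bar\Lambda-\bar D\bar K)\bar C^{1/2}$.
\item Let $\Theta=-\bar C\bar A^{-1}\bar D=\bar C^{1/2}(I-\bar C^{1/2}\bar\Lambda\bar C^{1/2})^{-1}\bar C^{1/2}\bar D$. Then $\Theta\bar K$ is the product of a positive semi-definite matrix and a positive diagonal one. Its eigenvalues are non-negative and its range lies in $\one^\perp$. Hence $(I+\Theta\bar K)^{-1}$ exists, preserves $\one^\perp$ and has positive eigenvalues.
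\end{itemize}
We set $\hat K=\bar K(I+\Theta\bar K)^{-1}$. This matrix describes the effect of a small additional demand on the service probabilities, once the majority has adjusted to it.

\paragraph{Fold points.}
Let $\mathcal F$ be the set of $\J\in(0,2)^N$ that have one coordinate larger than $1$, all others smaller than $1$, and that satisfy
\[
\sum_{i=1}^N\tilde w_i(\J)=0,\quad\text{where}\quad\tilde w_i(\J)=\frac{e^{J_i}}{1-J_i}.
\]
We have $\partial\tilde w_i/\partial J_i=\frac{2-J_i}{1-J_i}\tilde w_i\neq0$. So $\tilde w$ is a local diffeomorphism near $\mathcal F$, the set $\mathcal F$ is a smooth hypersurface, and $d\tilde w$ maps its tangent spaces onto $\one^\perp$. On $\mathcal F$, define
\[
v_i=\frac{J_i}{1-J_i},\qquad w_i=\frac{p_i}{1-J_i},\qquad v^\ast=\frac{w}{w\cdot v},\qquad\ell=Dv^\ast.
\]
Note that $w\cdot v>0$. From $\one\cdot w=0$ we get $p\cdot v=-1$, and hence $Cv=w$. Since $\Lambda w=v$, it follows that $Av=0$ and $A^Tv^\ast=0$.

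The matrix $\Lambda C$ is similar to $\Lambda^{1/2}C\Lambda^{1/2}$, which is $D$ minus a positive semi-definite matrix. Its second largest eigenvalue is thus smaller than $1$. Consequently, $0$ is a simple eigenvalue of $A$, and the other eigenvalues are negative. Near a point of $\mathcal F$, this eigenvalue extends to a smooth function $\lambda(\J)$. We extend $v$ and $v^\ast$ smoothly as right and left eigenvectors with $v^\ast\cdot v=1$, and we keep the definitions $w=Cv$ and $\ell=Dv^\ast$.

Let $p''$ be the second derivative of $p$. The number $v\cdot p''(v,v)$ is the third central moment of $v$ under $p$. On $\mathcal F$, we therefore have
\[
q:=\frac12\,v^\ast\cdot\Lambda\,p''(v,v)=\frac1{2\,w\cdot v}\sum_{i=1}^N\frac{p_i}{(1-J_i)^3}.
\]
The derivative of $J_i/p_i$ in the direction $v$ is $v_i/p_i-J_iw_i/p_i^2=0$. Hence, on $\mathcal F$,
\begin{equation}
d\Lambda(v)=0\quad\text{and}\quad d\lambda(v)=2q.
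\label{DLAM}
\end{equation}
\begin{Lem}
Let $N\geq3$. There exist points $\J^\ast\in\mathcal F$, arbitrarily close to $\one$, at which
\begin{itemize}
\item[(a)] $q\neq0$;
\item[(b)] $\ell\cdot\hat Kw>0$;
\item[(c)] the vectors $\ell$, $\bar K^{-1}\one$ and $\vartheta=\big(e^{J_i^\ast}/(2-J_i^\ast)\big)_{i\in[N]}$ are linearly independent.
\end{itemize}
\label{FOLD}
\end{Lem}
Clearly, (c) is impossible with two sellers.
\begin{proof}
Consider the probability vector $\nu=\bar K^{-1}\one/\tr\bar K^{-1}$. We have
\[
\sum_{k=1}^N\nu_k(\nu-e_k)(\nu-e_k)^T\bar K=\big(\diag(\nu)-\nu\nu^T\big)\bar K=\frac{I-\nu\one^T}{\tr\bar K^{-1}},
\]
and $I-\nu\one^T$ is a projection onto $\one^\perp$. Therefore
\[
\sum_{k=1}^N\nu_k\,(\nu-e_k)\cdot\hat K(\nu-e_k)=\frac{\tr\big((I+\Theta\bar K)^{-1}|_{\one^\perp}\big)}{\tr\bar K^{-1}}>0.
\]
Choose $k$ for which the term is positive, and perturb $\nu-e_k$ slightly within $\one^\perp$. Since $N\geq3$, we can obtain a vector $\rho\in\one^\perp$ such that
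\begin{itemize}
\item $\rho\cdot\hat K\rho>0$ and $\rho\notin\mathrm{span}(\one,\nu)$;
\item the coordinates of $\rho$ are distinct, $\rho_k$ is negative and the other ones are positive.
\end{itemize}
By the Implicit Function Theorem, there is a smooth curve $\rho(s)$ with $\rho(0)=\rho$ and $\sum_i\rho_i(s)e^{-s/\rho_i(s)}=0$. For small $s>0$, the point $J_i^\ast=1-s/\rho_i(s)$ belongs to $\mathcal F$.

As $s\to0$, the directions of $w$ and $\ell$ both tend to that of $\rho$. This gives (b). The sign of $q$ is eventually that of $\sum_i\rho_i^3$. This sum is negative, because $|\rho_k|$ is the sum of the other coordinates and there are at least two of them. This gives (a).

Finally, $\vartheta_i=e\,(1-2s/\rho_i+O(s^2))$. If $\nu$ is not parallel to $\one$, then (c) follows from the independence of $\rho$, $\nu$ and $\one$. Otherwise, it follows from the independence of $\rho$, $\one$ and $(1/\rho_i)_i$, which holds because $\rho$ has at least three distinct coordinates.
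\end{proof}
We fix such a point $\J^\ast$, so close to $\one$ that $|J^\ast_i/p_i(\J^\ast)-N|<\eta/2$ for all $i$. Symbols without index now refer to this point.

\paragraph{Adding the minority.}
We prescribe the stationary preferences and deduce the attractiveness from them. Let $\J_1,\cdots,\J_M$ be close to $\J^\ast$ and let $\epsilon$ be small. Since $\bar A-\bar D\bar K\bar C$ is invertible, the stationary equation of buyer $0$ has a solution $\J_0=\bar\J+O(\epsilon)$ that depends smoothly on these data. Let $x$ be the resulting demand. The configuration is a stationary point of \eqref{MARKET} when
\begin{equation}
a_{b,i}=\frac{J_{b,i}}{p_i(\J_b)f_i(x_i)},\quad\forall b\in[M],\ i\in[N].
\label{ATT}
\end{equation}
These attractiveness satisfy the bound in Theorem \ref{UNIV}.

Take first $\J_b=\J^\ast$ for all $b\in[M]$. The system \eqref{LIN} then has two complementary invariant subspaces. On $\{\zeta_0=0,\ \sum_{b\in[M]}\zeta_b=0\}$, we have $u=0$ and $\dot\zeta_b=A\zeta_b$. On $\{\zeta_1=\cdots=\zeta_M=\zeta\}$, we have
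\begin{equation}
\dot\zeta_0=A_0\zeta_0-D_0u,\qquad\dot\zeta=A\zeta-Du,\qquad u=K\big((1-\epsilon)C_0\zeta_0+\epsilon C\zeta\big).
\label{SYNC}
\end{equation}
\begin{Claim}
The matrix of \eqref{SYNC} is stable for all sufficiently small $\epsilon>0$.
\label{STAB}
\end{Claim}
\begin{proof}
For $\epsilon=0$, it is block triangular, with diagonal blocks $\bar A-\bar D\bar K\bar C$ and $A$. We only need to follow the simple eigenvalue $0$. It continues to an eigenvalue $\theta=O(\epsilon)$, with eigenvector $\zeta_0=O(\epsilon)$, $\zeta=v+O(\epsilon)$. The first equation gives $C_0\zeta_0=-\Theta u+O(\epsilon^2)$. The third one then gives $u=\epsilon\hat Kw+O(\epsilon^2)$. Multiplying the second one by $v^\ast$, we get $\theta\,v^\ast\cdot\zeta=-\ell\cdot u$. Thus $\theta=-\epsilon\,\ell\cdot\hat Kw+O(\epsilon^2)$, which is negative by Lemma \ref{FOLD} (b).
\end{proof}
We now fix $\epsilon>0$, small enough that the Claim holds, $A_0$ is stable, $|\J_0-\bar\J|<\eta/2$, and Lemma \ref{FOLD} (c) holds with $K$ in place of $\bar K$. By the Claim, for every $\omega\in\one^\perp$, the system
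\begin{equation}
A_0\zeta_0=D_0u,\qquad A\zeta=Du,\qquad u=K\big((1-\epsilon)C_0\zeta_0+\epsilon C\zeta+\epsilon\,\omega\big)
\label{RESP}
\end{equation}
has a unique solution. We define a linear map $\mathcal R$ by $\mathcal R\omega=u$.

The next statement is the key to universality. A displacement of a buyer along $h$ changes its sensitivity to the market, but not its influence on it. A displacement along $h'$ does the opposite.
\begin{Claim}
There exist vectors $h,h'$, tangent to $\mathcal F$ at $\J^\ast$, such that
\[
\mathcal R\,dw(h)=0,\qquad d\ell(h)\cdot\mathcal R\,dw(h')=-1,\qquad d\ell(h')\cdot\mathcal R\,dw(h')=0.
\]
\label{DIR}
\end{Claim}
\begin{proof}
If $u=0$ in \eqref{RESP}, then $\zeta_0=0$ and $\zeta\in\R v$, so that $\omega\in\R w$. Conversely, $(\zeta_0,\zeta,u)=(0,-v,0)$ is the solution for $\omega=w$. Hence $\ker\mathcal R=\R w$, and $\mathcal R$ has rank $N-2$. The second equation implies $\ell\cdot u=0$ and the third one implies $K^{-1}\one\cdot u=0$. The range of $\mathcal R$ is thus exactly $\{\ell,K^{-1}\one\}^\perp$.

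On $\mathcal F$, the vectors $w$ and $\ell$ are positive multiples of $\tilde w$ and $(J_i\tilde w_i)_i$ respectively. In particular, $\mathcal R\circ dw$ maps the tangent space of $\mathcal F$ onto $\{\ell,K^{-1}\one\}^\perp$.

Let $h_i=(1-J_i^\ast)/(2-J_i^\ast)$. Then $d\tilde w(h)=\tilde w\in\one^\perp$. So $h$ is tangent to $\mathcal F$, and $\mathcal R\,dw(h)=0$. The derivative of $J_i\tilde w_i$ in the direction $h$ is $J_i^\ast\tilde w_i+\vartheta_i$. By Lemma \ref{FOLD} (c), it follows that $d\ell(h)\notin\mathrm{span}(\ell,K^{-1}\one)$. There is therefore a tangent vector $h''$ such that $d\ell(h)\cdot\mathcal R\,dw(h'')=-1$. The vector
\[
h'=h''+\big(d\ell(h'')\cdot\mathcal R\,dw(h'')\big)h
\]
has the required properties.
\end{proof}

\paragraph{Proof of statement {\em (i)} of Theorem \ref{UNIV}.}
For $b\in[M]$, let $h_b=\tau_bh+\sigma_bh'$. We have $d\lambda(h_b)=0$, because $\lambda$ vanishes on $\mathcal F$, and $d\lambda(v)\neq0$ by \eqref{DLAM}. By the Implicit Function Theorem, there are smooth curves
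\[
\J_b^\delta=\J^\ast+\delta h_b+O(\delta^2)\quad\text{such that}\quad\lambda(\J_b^\delta)=-\delta^2\mu_b.
\]
Define $\J_0^\delta$, the demand $x^\delta$ and the attractiveness as in \eqref{ATT}. An index $b$ now indicates a value at $\J_b^\delta$. In the variables $\zeta_b=\J_b-\J_b^\delta$, the origin is stationary for every $\delta$.

For $\delta=0$, by Claim \ref{STAB} and the decomposition that precedes it, the eigenvalue $0$ is semi-simple, with eigenspace
\[
\{\zeta_0=0,\ \zeta_b=y_bv\ :\ y\in H_M\},
\]
and all other eigenvalues have negative real part. Append the equation $\dot\delta=0$ and take a centre manifold of class $C^{r+4}$. Its slices $E_\delta$ contain the origin and are parametrized by
\[
y=\Pi\big(v^\ast_b\cdot\zeta_b\big)_{b\in[M]}\in H_M.
\]
We compute the leading terms of the equation for $y$.

\medskip\noindent
{\sl Linear terms.} A tangent vector to $E_\delta$ at the origin has the form
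\[
\zeta_0=\delta\zeta_0^1+O(\delta^2),\qquad\zeta_b=y_bv_b+\delta\zeta_b^1+O(\delta^2),\quad b\in[M],
\]
where all terms are linear in $y$. We have $C_bv_b=w+\delta\,dw(h_b)+O(\delta^2)$ and $\langle y\rangle=0$. Hence the vector $u$ in \eqref{LIN} equals $\delta u^1+O(\delta^2)$, where
\begin{equation}
u^1=K\Big((1-\epsilon)C_0\zeta_0^1+\epsilon C\langle\zeta^1_b\rangle+\epsilon\,\langle y_b\,dw(h_b)\rangle\Big).
\label{UONE}
\end{equation}
The brackets are averages over $b\in[M]$, and the matrices are evaluated at $\delta=0$.

By \eqref{LIN}, the linearized equation is $\dot y=\Pi(\lambda_b\,v_b^\ast\cdot\zeta_b-\ell_b\cdot u)_b$. The term $\ell\cdot u$ does not depend on $b$, and is thus annihilated by $\Pi$. We are left with
\[
\dot y=\delta^2\,\Pi\big(-\mu_by_b-d\ell(h_b)\cdot u^1\big)_b+O(\delta^3).
\]
In particular, $\dot y=O(\delta^2)$. As the tangent space is invariant, all the $\dot\zeta_b$ are $O(\delta^2)$, including for $b=0$. The terms of order $\delta$ in \eqref{LIN} must therefore vanish:
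\[
A_0\zeta_0^1=D_0u^1\quad\text{and}\quad A\zeta_b^1=Du^1,\quad\forall b\in[M].
\]
After averaging over $b$, these equations and \eqref{UONE} form the system \eqref{RESP}. Using Claim \ref{DIR}, we obtain
\[
u^1=\mathcal R\langle y_b\,dw(h_b)\rangle=\langle\sigma y\rangle\,\mathcal R\,dw(h'),\quad\text{and then}\quad d\ell(h_b)\cdot u^1=-\tau_b\langle\sigma y\rangle.
\]

\medskip\noindent
{\sl Quadratic terms.} On $E_0$, we have $\zeta_0=O(|y|^2)$ and $\zeta_b=y_bv+O(|y|^2)$. Since $\langle y\rangle=0$, the demand differs from its stationary value by $O(|y|^2)$. For $b\in[M]$, it follows that
\[
\dot\zeta_b=A\zeta_b+\tfrac12y_b^2\,\Lambda p''(v,v)+(\text{a term independent of }b)+O(|y|^3).
\]
Multiplying by $v^\ast$ and applying $\Pi$, we get $\dot y=q\,\Pi(y^2)+O(|y|^3)$.

\medskip\noindent
{\sl Rescaling.} Altogether, the vector field on $E_\delta$ has the Taylor expansion
\[
\dot y=\delta^2\,\Pi\big(-\mu y+\langle\sigma y\rangle\tau\big)+q\,\Pi(y^2)+O\big(\delta^3|y|+\delta|y|^2+|y|^3\big).
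\]
In the variable $Y=-qy/\delta^2$ and the time $\delta^2t$, it converges to \eqref{NF} as $\delta\to0$, in $C^r$ on compact sets. By Proposition \ref{QUAD} and (P1), for small $\delta>0$, it realizes $\mathcal U$ on a manifold $\mathcal S$. This manifold lies within $O(\delta^2)$ of the origin, and the quantities $\mu_b+2Y_b$ are bounded below on it by a positive constant independent of $\delta$.

In the original time, the exponent $\alpha'$ of $\mathcal S$ is $O(\delta^2)$, whereas the normal bundle of $E_\delta$ is contracted at a rate independent of $\delta$. By (P2), equation \eqref{MARKET} realizes $\mathcal U$ on $\mathcal S$. By (P1), it also realizes $\mathcal U$ for nearby parameters.

\paragraph{Proof of statement {\em (ii)}.}
Assume that the demand converges to $x^\ast$ along a trajectory attracted by $\mathcal S$. On its $\omega$-limit set, which is contained in $\mathcal S$, the demand is identically $x^\ast$. The orbits in this set therefore solve \eqref{MARKET} with constant service probabilities, and they converge by Theorem \ref{CONV} {\em (iii)}. So $\mathcal S$ contains a stationary point. This is incompatible with the existence of a global cross-section.

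\paragraph{Proof of statement {\em (iii)}.}
Two copies of a buyer $b$ face the same service probabilities. Along an orbit in $\mathcal S$, their linearized difference $\Delta$ thus solves
\[
\dot\Delta=\big(-I+\tilde\Lambda_b\,C(\J_b(t))\big)\Delta,\quad\text{where}\quad\tilde\Lambda_b=\diag\big(a_{b,i}f_i(x_i(t))\big).
\]
This equation does not depend on the splitting. Its matrix is self-adjoint for the norm $\|\Delta\|^2=\Delta\cdot\tilde\Lambda_b^{-1}\Delta$; let $\tilde\lambda_b(t)$ be its largest eigenvalue. Since the velocity on $\mathcal S$ is $O(\delta^4)$, we have
\[
\frac{d}{dt}\|\Delta\|^2\leq\big(2\tilde\lambda_b+O(\delta^4)\big)\|\Delta\|^2.
\]
For $b=0$, the matrix is close to the stable matrix $A_0$, so that $\tilde\lambda_0$ is negative and bounded away from $0$. For $b\in[M]$, we have $\J_b=\J_b^\delta+y_bv+O(\delta^3)$ and $x=x^\delta+O(\delta^3)$ on $\mathcal S$. By \eqref{ATT} and \eqref{DLAM}, this gives $\tilde\Lambda_b=\Lambda(\J_b)+O(\delta^3)$, and then
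\[
\tilde\lambda_b=\lambda(\J_b)+O(\delta^3)=-\delta^2\mu_b+2qy_b+O(\delta^3)=-\delta^2(\mu_b+2Y_b)+O(\delta^3).
\]
For small $\delta$, all the differences contract at a uniform exponential rate. Hence the whole normal bundle of $\mathcal S$ in the split market is exponentially contracted, and $\mathcal S$ is asymptotically stable. Theorem \ref{UNIV} is proved.

\paragraph{Proof of Proposition \ref{NEAR}.}
Take a homogeneous population whose attractiveness all equal some $a\in(0,a_\ast)$ with $a_\ast-a<\eta$. The point $\bar\J=\frac a{a_\ast}\one$ is stationary and satisfies (H1). The eigenvalues of $\bar A$ are $-1$ and $\frac a{a_\ast}-1$, so (H2) holds as well. Theorem \ref{UNIV}, applied with $\eta f(\frac1N)$ in place of $\eta$, gives the first assertion.

For a limit cycle, let $\mathcal M$ be a point. For a hyperbolic attractor, let $\mathcal U$ be a small $C^1$ neighbourhood of a product of $k$ hyperbolic automorphisms of the $2$-torus. By structural stability \cite{KH95}, every element of $\mathcal U$ is an Anosov diffeomorphism with $k$ unstable directions and is topologically conjugate to this product. It is therefore transitive and has positive entropy. The flow on $\mathcal S$ is a suspension of such a map, and all the directions normal to $\mathcal S$ are contracted.

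\section{Conclusion}
When limited stocks couple a heterogeneous population, convergence in the model of \cite{WKH00} is guaranteed for all parameters if and only if there are two sellers. With three sellers or more, the failure is as strong as it can be at the level of return maps. Under (H1) and (H2), a stable homogeneous market is turned by an arbitrarily small minority into one that approximates any prescribed diffeomorphism on an attracting manifold.

The construction is local. The oscillations are slow and small, the open sets of parameters may be narrow, and other attractors may coexist with $\mathcal S$. It remains open whether three sellers can sustain large oscillations, in which loyal buyers change provider forever. We also do not know the smallest number of buyer types needed for a cycle, nor whether exactly identical buyers with different initial preferences always converge when $N\geq3$.

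Finally, the feedback considered here is instantaneous. When sellers adjust their stocks or prices with a delay, as their attractiveness does in \cite{EF23}, the Lyapunov functions of Section \ref{S-CONV} no longer apply. The boundary between convergence and oscillation is then still to be determined, even for two sellers.

\end{document}
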